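# The Square-Root Law of Secure Response Selection in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent system can defend itself by asking $m$ agents to solve the same subtask and selecting one response. We determine how well any such defense can work against $f$ colluding agents when the manager has no secret randomness and no authenticated identities. The optimal attack success rate is $\min\{1,f^2/m\}$, up to a logarithmic factor. The tolerable number of malicious agents is therefore about $\sqrt m$, far below one half of the group. We give one efficient attack that achieves this rate against every selection rule, and a polynomial-time rule that holds every attacker to it. More generally, capturing $k$ seats of a fixed-size shortlist takes about $m^{k/(k+1)}$ malicious agents. This yields the exact limiting value of a fixed number of secret random bits. We also show that $g$ authenticated identities raise the threshold to about $\sqrt{mg}$.

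## 1 Introduction

In a multi-agent system, a *manager agent* sends a subtask to a group of LLM-based agents and applies an *aggregation rule* to their responses. Texts cannot be averaged, so secure rules typically select one response. For instance, SecMAS, proposed by Wang, Chen, and Gong [1], selects the response whose embedding agrees best with its nearest neighbors. They prove that the selected embedding stays close to the ground truth when the benign responses form a concentrated majority.

However, a close embedding does not make a response safe. A response can resemble the benign ones and still contain a wrong number or an injected instruction. Wang et al. leave open what stronger adaptive attacks can achieve, especially when benign responses vary in quality. We address this question for all selection rules at once: *how reliably can a manager select a correct response that a benign agent actually submitted?*

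A secret lottery selects a malicious agent with probability $f/m$. But an auditable or decentralized manager may have no secrets, and the strongest attacker in [1] knows the rule, the manager's model, and all benign responses. Against such an attacker, it is not clear that any rule can withstand even a handful of malicious agents.

We first propose *Decoy-and-Clone*, an attack on every rule. We then propose *Sieve*, a rule that nearly matches it. Suppose that $w$ benign responses contain errors invisible to the rule, and that the attacker wants $k$ seats of a fixed-size shortlist. We prove that the optimal attack success rate satisfies

$$
1-e^{-c\lambda}\ \le\ \mathrm{ASR}^*\ \le\ 1-e^{-C\lambda\ln m},
\qquad \lambda=f\Big(\frac{f+w}{m}\Big)^k. \tag{1}
$$

A lottery fills $k$ given seats badly with probability about $((f+w)/m)^k$. Thus **$f$ malicious agents are worth about $f$ redraws of a fair lottery**. For a single response, $\lambda=f^2/m+f\cdot(w/m)$. The first term gives the square-root threshold. The second shows that the attacker multiplies the rate of invisible benign errors by about $f$.

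Our main contributions are the following:

- We give an efficient attack on every selection rule. For a single response, we also prove the square-root barrier for rules that read the full text.
- We construct a polynomial-time rule that is optimal up to a logarithmic factor.
- We quantify the security gained from secret bits and from authenticated identities.

## 2 Background on Selection Rules

A group contains $m$ agents, of which $f\ge1$ are malicious and $n=m-f$ are benign. We write $[m]=\{1,\dots,m\}$.

**Views:** The *view* of a response is everything that the rule reads, such as its text, embedding, or attached metadata. Views lie in a countable set $\Omega$. The list $H$ of benign views consists of $n$ independent samples from a distribution $P$. This models the setup of [1], where each agent's framework, backbone LLM, and seed are drawn at random.

**Silent errors:** A uniformly random set of $w$ benign responses, independent of the views, is *wrong*. The other benign responses are *correct*. The main case is $w=0$.

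**Selection rules:** A rule with $s$ *seats* is a map $\mathcal A:\Omega^m\to[m]^s$. Each seat names a position in the received list, and repetitions are allowed. SecMAS has $s=1$. A rule may use public coins that are independent of the benign responses.

## 3 Threat Model

**Attacker's goal:** A seat is *captured* if it names a malicious or wrong response. The attacker aims to capture at least $k$ seats, where $1\le k\le s$. The *attack success rate* (ASR) of a rule is the largest probability with which an attacker does so. We let $\mathrm{ASR}^*$ be its infimum over $\Omega$, $P$, and $\mathcal A$. The defender may therefore also design what benign agents send.

**Attacker's capability:** The attacker inserts $f$ views of its choice anywhere in $H$. This captures the absence of authenticated identities: a position records only when a response arrived. For a rule that ignores order, it amounts to letting the attacker break ties between identical views. Theorem 2 does not rely on such ties, and Theorem 4 allows identities.

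**Attacker's background knowledge:** The attacker knows the rule, its public coins, the benign views, and which responses are wrong. It can sample from $P$, for example by running its own agents honestly.

## 4 Decoy-and-Clone: An Attack on Every Rule

### 4.1 Overview

Half of the malicious agents submit *decoys*, whose views are fresh samples from $P$. The rule cannot distinguish them from benign responses. If the rule would select a benign response, the attacker *clones* its view. The rule must now either select a view that the attacker also holds or move to a new response. Each move gives the decoys another chance.

### 4.2 The Attack

Let $r=\lceil f/2\rceil$, $N=n+r$, and $t=\lfloor (f-r)/k^2\rfloor+1$. For $X\in\Omega^m$, let $T(X)$ be the first $k$ distinct positions named by $\mathcal A(X)$, or all of them if there are fewer than $k$. These positions account for at least $k$ seats.

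**Step I: placing decoys.** Insert $r$ samples from $P$ at a uniformly random set of positions, obtaining $Z=(z_1,\dots,z_N)$. Let $D\subseteq[N]$ be the positions of the decoys and the wrong responses.

**Step II: cloning winners.** For $Q\subseteq[N]$, form $Z[Q]$ by expanding each $z_i$ with $i\in Q$ into a block of $k+1$ copies, and appending a fixed filler view until the length is $m$. Set $Q_0=\emptyset$. For $j=1,\dots,t$, compute offline

$$
F_j=\{i\in[N]\setminus Q_{j-1}:\text{ entry $i$ of $Z$ occupies a position in }T(Z[Q_{j-1}])\},
$$

and set $Q_j=Q_{j-1}\cup F_j$.

**Step III: submission.** If some $F_j\subseteq D$, produce the list $Z[Q_{j-1}]$. In each block, place the clones around the original so that the original lies outside $T(Z[Q_{j-1}])$.

**Theorem 1 (Universal attack).** *Let $f\ge 2k-1$, and let $\lambda$ be as in (1). For every $P$ and every rule with $s\ge k$ seats, Decoy-and-Clone captures at least $k$ seats with probability at least*

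$$
1-\exp\Big(-\frac{\lambda}{2k^26^k}\Big).
$$

*It uses $\lceil f/2\rceil$ samples and at most $f/2+1$ evaluations of the rule.*

*Proof.* See Appendix A. ∎

### 4.3 Rules That Read the Full Text

If the view is the entire response, selecting an exact clone is harmless. We show that reading the full text nevertheless does not remove the barrier. For $s=1$ and a list $Y$, let $\mathrm{Out}(Y)$ be the set of views selected on length-$m$ lists that contain $Y$ as a subsequence. Thus $\mathrm{Out}(H)$ is the set of outputs that the attacker can force.

**Theorem 2 (Attack without exact clones).** *Let $s=1$, $f\le m/2$, and $\gamma=\max_xP(x)$. For every rule and every integer $M\ge1$,*

$$
\Pr\big(|\mathrm{Out}(H)|\le M\big)\ \le\ \prod_{j=0}^{f-1}\Big(1-\frac{j+1}{m-j}\Big)+f(f+1)M\gamma .
$$

*The product is at most $\exp(-f(f+1)/(2m))$.*

*Proof.* See Appendix B. ∎

Taking $M=n$ shows that the attacker can force a text that no benign agent wrote. For this, $O(\log m)$ bits of min-entropy make the last term small.

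Larger $M$ gives the attacker a choice of outputs. Suppose each text is harmful independently with probability $\eta$, in a way known to the attacker but not to the rule. A set of more than $M$ outputs then contains a harmful one except with probability $(1-\eta)^M$.

## 5 Sieve: A Near-Optimal Selection Rule

**Intuition:** Each benign agent attaches a random *ticket* to its response. The manager publishes many *filters*, each catching about a $1/f$ fraction of all tickets. For $s=1$, it finds a filter that catches exactly one response and selects that response.

The attacker cannot remove benign tickets. Its own response can therefore pass this test only if some filter catches no benign ticket. Such empty filters are about $m/f$ times rarer than filters that catch exactly one benign ticket. About $f\log m$ filters of the latter kind suffice to ensure that the attacker cannot spoil them all. An empty filter then exists with probability only about $f^2\log m/m$.

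This requires $e^{\Theta(m/f)}$ filters. To search them in polynomial time, we represent them as paths in a trellis.

**Parameters:** Benign tickets are uniform in $[q]$, and a malformed ticket is read as $1$. Set

$$
q=m^{s+2},\qquad L=\lceil n/f\rceil,\qquad v=\lceil\log_2(12L^{s+2})\rceil,\qquad \ell=\max\{0,L-v\},
$$

$$
\theta=1-2^{-1/n},\qquad \sigma=\frac{2^{\ell-L}}8\Big(\frac L{5s}\Big)^s,\qquad J=\Big\lceil\frac{(f+1)\ln q}{\sigma}\Big\rceil .
$$

**Trellises:** A *trellis* has a set $B_{i,\omega}\subseteq[q]$ for each layer $i\in[L]$ and each window $\omega\in\{0,1\}^{v+1}$. Every ticket belongs to every set independently with probability $\theta$.

A *path* is a string $u\in\{0,1\}^\ell$, extended by zeros on both sides. At layer $i$, it uses the set with window $(u_{i-v},\dots,u_i)$. A *hit* of $u$ on a list is a pair $(i,p)$ such that the ticket at position $p$ belongs to the set used at layer $i$.

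**Our selection rule Sieve:** The manager publishes $J$ independent trellises. Given the responses, it finds the first trellis with a path that has exactly $s$ hits. It takes the first such path and assigns the seats to the positions of its hits. If there is no such path, every seat names position $1$.

**Running time:** Dynamic programming over the layer, the window, and the number of hits finds the path. Since $2^{L-\ell}\le2^v\le24L^{s+2}$, the table size and running time are polynomial in $m$ for fixed $s$.

## 6 Security Guarantee of Sieve

### 6.1 Security against All Adaptive Attacks

**Theorem 3 (Security of Sieve).** *For every $s$ there is a constant $C_s$ with the following property. If $m\ge3s$, $f+w\le m/3$, and $1\le k\le s$, then even a computationally unbounded attacker captures $k$ or more seats of Sieve with probability at most*

$$
1-\exp(-C_s\lambda\ln m).
$$

*Proof.* See Appendix C. ∎

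By averaging, some fixed table achieves this bound for given $k$ and $w$, so the rule can be made deterministic. Theorems 1 and 3 give our main result.

**Corollary 1 (Optimal attack success rate).** *For $1\le k\le s$, $m\ge3s$, $f\ge2k-1$, and $f+w\le m/3$, the bounds (1) hold with positive constants depending only on $s$.*

In particular, let $s=1$ and $w=0$. Then $\mathrm{ASR}^*\to0$ if $f=o(\sqrt{m/\log m})$, and $\mathrm{ASR}^*\to1$ if $f/\sqrt m\to\infty$. With fresh tickets, a union bound shows that Sieve selects benign responses in all of $h$ subtasks except with probability $O(hf^2\log m/m)$.

### 6.2 Comparison with SecMAS

**One malicious agent can win under SecMAS:** SecMAS scores a response by its total similarity to its $m-f-2$ nearest neighbors. Assume that $m\ge2f+3$, that the benign embeddings are distinct unit vectors, and that the attacker can realize any unit vector.

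Among all sums of $m-2f-1$ benign embeddings, let $V$ have the largest norm. All malicious agents submit $z=V/\|V\|$ and score at least $f-1+\|V\|$. A benign embedding $x$ has at least $m-2f-2$ benign neighbors; let $V'$ be the sum of that many of them. Unless $z$ is itself a benign embedding, $x$ scores strictly less than

$$
f+\langle x,V'\rangle=f-1+\langle x,x+V'\rangle\le f-1+\|V\|.
$$

A malicious response is then selected, even when $f=1$. This is a variant of known attacks on Krum [2, 3].

**Sieve can keep the semantic guarantee:** The guarantees in [1] are proved on the event that all benign embeddings have similarity above $1-\epsilon$ to the ground truth. Given $\epsilon$, accept Sieve's choice if its similarity to more than half of the responses exceeds $1-4\epsilon$. Otherwise, use SecMAS.

On that event, the triangle inequality for $\sqrt{1-\cos}$ shows that every benign choice is accepted. It also shows that every accepted choice has similarity above $1-9\epsilon$ to the ground truth. The corresponding constant in [1, Theorem 1] is at least $9$, so that guarantee is preserved.

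## 7 Implications for System Design

Throughout this section, $w=0$.

### 7.1 Concrete Group Sizes

Table 1 shows that the barrier already appears at $m=10$, the default group size in [1].

| $(m,f)$ | (10, 2) | (10, 3) | (10, 4) | (100, 20) | (1000, 100) |
|---|---|---|---|---|---|
| Secret lottery | 0.20 | 0.30 | 0.40 | 0.20 | 0.10 |
| Any rule without secrets, at least | 0.30 | 0.56 | 0.81 | 0.87 | 0.99 |

*Table 1: Probability that the attacker can have its own text selected. The last row follows from Theorem 2 as $\gamma\to0$.*

### 7.2 Impact of Secret Randomness

**Corollary 2 (Value of secret bits).** *Suppose the manager selects one response using a fixed number $b$ of secret uniform bits. Let $f=\lfloor m^\alpha\rfloor$, where $0<\alpha<1$ and $\alpha/(1-\alpha)$ is not an integer. As $m\to\infty$, the optimal ASR tends to*

$$
\min\Big\{1,\ 2^{-b}\Big\lfloor\frac{\alpha}{1-\alpha}\Big\rfloor\Big\}.
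$$

*Proof.* Such a manager is a rule with $s=2^b$ seats, one for each secret. Its ASR is the expected fraction of captured seats. Here $\lambda=\Theta(m^{\alpha-k(1-\alpha)})$. For $k<\alpha/(1-\alpha)$ with $k\le s$, Theorem 1 captures $k$ seats with probability $1-o(1)$. For $k>\alpha/(1-\alpha)$, Theorem 3 shows that Sieve loses $k$ seats with probability $o(1)$. ∎

The optimal ASR is therefore a staircase, with steps at $f=m^{1/2},m^{2/3},m^{3/4},\dots$, each of height $2^{-b}$.

### 7.3 Impact of Authenticated Identities

Suppose the agents form $g$ authenticated classes of size $m/g$, such as providers, but are anonymous within each class. A deterministic rule receives one list per class and selects one response. The attacker distributes its $f\le m$ agents among the classes before the benign views are drawn.

**Theorem 4 (Value of identities).** *If $f\ge g$, every rule has ASR at least $1-\exp(-f^2/(16mg))$. Conversely, for an absolute constant $c>0$, some rule has ASR at most $0.1$ whenever $f\le c\sqrt{mg}/\log^4m$.*

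*Proof.* See Appendix D. ∎

## 8 Related Work

**Secure aggregation in multi-agent systems:** SecMAS [1] applies Krum [2] to embeddings. Krum provably selects a benign input when the malicious inputs are well separated and not too numerous [4]. However, attacks can stay near the benign embeddings [5]. Our defense needs no separation.

Consensus sampling [6] protects against undetectable harms by using randomness and the models' output probabilities. Ertan et al. [7] show that their worst-case integrity certificate requires a randomized moderator. In contrast, we treat typical inputs, where deterministic rules can be secure, and determine how far this security extends.

**Leader election:** Our problem is one-round leader election in the full-information model [8], without identities. With identities, $\Omega(m/\log^2m)$ faults can be tolerated [9]. Feige's lightest-bin protocol [10] needs no identities but returns a committee of logarithmic size. Sieve borrows its principle that an attacker cannot make a bin lighter.

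Goldwasser, Kalai, and Park [11] prove a $\widetilde O(\sqrt m)$ bound on the resilience of symmetric one-round coin flipping. That result concerns the bias of a bit and does not determine whose message is selected. Shared identities have been studied for Byzantine agreement under the name *homonyms* [12].

**Extremal combinatorics and coding:** For $s=f=1$, $w=0$, and a rule that ignores order, the vulnerable benign sets form a Turán system: every $m$-set contains one of them. Pikhurko [13], improving on Frankl and Rödl [14], constructed such systems of density $O(1/m)$. This removes our logarithmic factor in that case. We know of no earlier determination of the threshold for growing $f$.

Our filters resemble Talagrand's random monotone formulas [15]. The trellis and the count of diverging paths come from Viterbi's analysis of convolutional codes [16].

## 9 Conclusion, Limitations, and Future Work

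A benign majority does not suffice for selecting a benign response. Without secrets or identities, tolerating $f$ malicious agents requires about $f^2$ agents, and about that many suffice.

Our bounds differ by a factor of $\log m$ in the exponent of (1), and we have not closed this gap. Sieve is an asymptotic construction whose guarantee is not useful for ten agents. The attack in Theorem 2 covers one seat and need not be efficient. Our lower bounds also do not rule out majority voting on short answers, where benign responses coincide and a clone is harmless. Rules that synthesize new text and protocols with further rounds of interaction remain open directions.

## Appendix A: Proof of Theorem 1

Fix the public coins.

**Feasibility:** Each $F_j$ has at most $k$ elements. Hence $Z[Q_{j-1}]$ needs at most $k^2(t-1)\le f-r$ clones, which is within the budget.

Suppose $F_j\subseteq D$, and write $T=T(Z[Q_{j-1}])$. Each block has $k+1$ positions, so one of them lies outside $T$, as Step III requires. Every position in $T$ then holds a clone, a filler, a decoy, or a wrong response. At least $k$ seats are captured.

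**Success probability:** For every placement of the decoys and wrong responses, $Z$ has distribution $P^N$. Thus $D$ is a uniform $(r+w)$-subset of $[N]$, independent of $Z$. The sets $F_1,\dots,F_t$ are disjoint and depend only on $Z$. Condition on $Z$. Since $r+w\ge k$ and $N\le m$,

$$
\Pr(F_j\subseteq D)\ \ge\ \prod_{i=0}^{k-1}\frac{r+w-i}{N-i}\ \ge\ \frac{k!}{k^k}\Big(\frac{r+w}m\Big)^k\ \ge\ \Big(\frac{f+w}{6m}\Big)^k .
$$

The last step uses $k!/k^k\ge e^{-k}$ and $r+w\ge(f+w)/2$.

We use the following standard facts [17]. The membership indicators of a uniform fixed-size subset are negatively associated, and so are unions of independent such families. For nonnegative nonincreasing functions of disjoint sets of such variables, the expectation of the product is at most the product of the expectations. Therefore,

$$
\Pr(F_j\not\subseteq D\text{ for all }j)\ \le\ \prod_{j=1}^t\Pr(F_j\not\subseteq D)\ \le\ \exp\Big(-t\Big(\frac{f+w}{6m}\Big)^k\Big).
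$$

Finally, $t\ge(f-r+1)/k^2\ge f/(2k^2)$. ∎

## Appendix B: Proof of Theorem 2

Fix the public coins. Call a list $Y$ *narrow* if $|\mathrm{Out}(Y)|\le M$. Inserting entries can only shrink $\mathrm{Out}$, so it preserves narrowness. Let $p_N$ be the probability that a list drawn from $P^N$ is narrow.

Fix $0\le j<f$, put $N=m-j$, and draw $Y=(y_1,\dots,y_N)$ from $P^N$. Write $Y_{-i}$ for $Y$ with entry $i$ deleted. Position $i$ is *critical* if $Y$ is narrow and $Y_{-i}$ is not. We show that narrow lists with at most $j$ critical positions are very rare.

**Substitutes:** Let $U_i$ be the set of values that give a narrow list when put in place of $y_i$. This set depends only on $Y_{-i}$. For each critical $i$, draw $y_i'$ from $P$ conditioned on $U_i$. Let $Y^{(i)}$ be $Y$ with $y_i$ replaced by $y_i'$, which is again narrow. Call $i$ *exceptional* in either of two cases:

- $Y_{-i}$ is narrow and $y_i\in\mathrm{Out}(Y_{-i})$.
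- $i$ is critical, and $y_i\in\mathrm{Out}(Y^{(i)})$ or $y_i'\in\mathrm{Out}(Y)$.

Condition on $Y_{-i}$. If it is narrow, then $i$ is exceptional with probability at most $M\gamma$.

Otherwise, $i$ is critical with probability $P(U_i)$, which we may assume is positive. Given that $i$ is critical, $y_i$ and $y_i'$ are independent samples from a distribution whose atoms are at most $\gamma/P(U_i)$. Each must land in a set of size at most $M$ determined by the other to cause an exception. So $i$ is exceptional with probability at most $P(U_i)\cdot2M\gamma/P(U_i)=2M\gamma$.

By the union bound, some position is exceptional with probability at most $2NM\gamma$.

**Many positions are critical:** Suppose $Y$ is narrow, has no exceptional position, and has at most $j$ critical positions. Insert $y_i'$ next to $y_i$ for every critical $i$. Then append copies of $y_1$ to obtain a list $X$ of length $m$.

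The list $X$ contains $Y$, every $Y_{-i}$, and every $Y^{(i)}$ as subsequences. Its selected view therefore lies in the output set of each of them. However:

- for noncritical $i$, we have $y_i\notin\mathrm{Out}(Y_{-i})$;
- for critical $i$, we have $y_i\notin\mathrm{Out}(Y^{(i)})$ and $y_i'\notin\mathrm{Out}(Y)$.

No entry of $X$ can be selected, which is a contradiction. Hence the probability that $Y$ is narrow and has at most $j$ critical positions is at most $2NM\gamma$.

**Recurrence:** Delete a uniformly random entry of $Y$. The result has distribution $P^{N-1}$. It is narrow exactly when $Y$ is narrow and the deleted position is not critical. Thus

$$
p_{N-1}\ \le\ \Big(1-\frac{j+1}N\Big)p_N+\frac{j+1}N\cdot2NM\gamma .
$$

Since $f\le m/2$, the coefficient of $p_N$ lies in $[0,1]$. Iterating from $p_m\le1$ gives the stated product, with total error at most $\sum_{j<f}2(j+1)M\gamma=f(f+1)M\gamma$. The bound on the product follows from $1-x\le e^{-x}$. ∎

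## Appendix C: Proof of Theorem 3

The benign tickets are distinct with probability at least $1-m^2/(2q)$. Fix distinct benign tickets $H$ and the set of wrong responses. The remaining randomness is in the trellises. Put $\rho=\theta/(1-\theta)=2^{1/n}-1$. Then

$$
\frac{\ln2}n\le\rho\le\frac1n,\qquad(1-\theta)^n=\frac12 .
$$

**Unsafe trellises are rare:** Call a trellis *unsafe* if some path has at most $s$ hits on $H$, of which at most $s-k$ are on correct responses. Otherwise, call it *safe*. Let $\beta$ be the probability that a trellis is unsafe.

Any path chosen by Sieve has at most $s$ hits on $H$. If its trellis is safe, more than $s-k$ of them are on correct responses, so fewer than $k$ seats are captured.

Let $\mu=\max\{1/L,w/n\}\le1$. Take $a\le s-k$ and $a+a'\le s$. A fixed path has $a$ hits on correct responses and $a'$ hits on wrong ones with probability

$$
\binom{L(n-w)}a\binom{Lw}{a'}\rho^{a+a'}2^{-L}
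\ \le\ \frac{2^{-L}L^{a+a'}(w/n)^{a'}}{a!\,a'!}
\ \le\ \frac{2^{-L}L^s\mu^{s-a}}{a!\,a'!}.
$$

Here $\mu^{s-a}\le\mu^k$. Summing over $a$, $a'$, and the $2^\ell$ paths gives

$$
\beta\ \le\ e^2\,2^{\ell-L}L^s\mu^k\ =\ K\sigma\mu^k,\qquad K=8e^2(5s)^s. \tag{2}
$$

**One path survives a fixed attack:** Fix a set $S$ of at most $f$ tickets, which may overlap $H$. Let $E_u$ be the event that path $u$ has exactly $s$ hits on $H$, all on correct responses, and that none of its sets meets $S$. On this event, $u$ still has exactly $s$ hits after any tickets from $S$ are inserted.

At least $n'=n-w-f\ge m/3$ correct responses have tickets outside $S$. Moreover, $Ln'\ge s$, $Lf\le2n$, and $n'\rho\ge(\ln 2)/3\ge1/5$. Using $\binom xs\ge(x/s)^s$, we obtain

$$
\Pr(E_u)\ \ge\ \binom{Ln'}s\rho^s(1-\theta)^{L(n+f)}\ \ge\ \frac{2^{-L}}4\Big(\frac L{5s}\Big)^s. \tag{3}
$$

**The surviving path is often unique:** For $u'\ne u$, let $d=d(u,u')$ be the number of layers at which their windows differ. The sets that $u'$ uses at these layers are independent of $E_u$. Therefore,

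$$
\Pr(u'\text{ has at most $s$ hits on }H\mid E_u)\ \le\ 2^{-d}\sum_{a=0}^s\binom{dn}a\rho^a\ \le\ 3L^s2^{-d}. \tag{4}
$$

If $\ell=0$, there is no other path. Otherwise, a difference in bit $i$ changes the windows at exactly the layers $i,\dots,i+v$, all of which lie in $[L]$.

Split the differing layers into maximal intervals, of lengths $d_1,\dots,d_j$. In each interval, the last $v$ indices contain no differing bit. Hence at most $\prod_i2^{d_i-v}=2^{d-jv}$ paths $u'$ produce these intervals. There are at most $L^{2j}$ choices of $j$ intervals, so

$$
\sum_{u'\ne u}2^{-d(u,u')}\ \le\ \sum_{j\ge1}(L^22^{-v})^j\ \le\ \frac1{6L^s}. \tag{5}
$$

Let $E_u^*$ be the event that $E_u$ holds and every other path has more than $s$ hits on $H$. By (4) and (5), $\Pr(E_u^*)\ge\Pr(E_u)/2$. The events $E_u^*$ are disjoint, and each implies that the trellis is safe. Say that the trellis *serves* $S$ if one of them occurs. By (3),

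$$
\sigma\ \le\ \Pr(\text{the trellis serves }S)\ \le\ 1-\beta. \tag{6}
$$

**All attacks at once:** All $J$ trellises are safe with probability $(1-\beta)^J$. Conditioned on this, they remain independent, and each serves a fixed $S$ with probability at least $\sigma$. The attacker has at most $q^f$ choices of tickets. The conditional probability that some choice is served by no trellis is at most $q^fe^{-\sigma J}\le1/q$.

If all trellises are safe and every choice is served, then Sieve always finds a path and every attack fails. Thus

$$
1-\mathrm{ASR}\ \ge\ \Big(1-\frac{m^2}{2q}\Big)\Big(1-\frac1q\Big)(1-\beta)^J .
$$

The first two factors have product at least $1-m^{-s}\ge e^{-2\lambda}$, because $\lambda\ge m^{-s}$.

By (2) and (6), $1/(1-\beta)\le1+\beta/\sigma\le1+K$. Hence $-\ln(1-\beta)\le\beta/(1-\beta)\le(1+K)\beta$. Also $J\le4f\ln q/\sigma$. It follows that

$$
-J\ln(1-\beta)\ \le\ 4K(1+K)(s+2)\,f\mu^k\ln m .
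$$

Finally, $\mu\le(f+w)/n\le\frac32(f+w)/m$, so $f\mu^k\le(3/2)^s\lambda$. ∎

## Appendix D: Proof of Theorem 4

Write $m'=m/g$.

**Attack:** Put $f'=\lfloor f/g\rfloor\ge f/(2g)$ malicious agents in each class. In each class, use $r=\lceil f'/2\rceil$ of them as decoys and reserve the rest for clones and fillers. Run Decoy-and-Clone with $k=1$ for $t=f'-r+1$ rounds. The reserves suffice even if all clones fall in one class.

Each $F_j$ has at most one element, so it lies in the decoy set with probability at least $r/m'$. The decoy sets of different classes are independent. The argument of Appendix A therefore bounds the failure probability by

$$
\exp(-rt/m')\ \le\ \exp\big(-f'^2/(4m')\big)\ \le\ \exp\big(-f^2/(16mg)\big).
$$

**Defense:** We use [9, Theorem 5]. There is a constant $c_0>0$ such that, for all large $g$, some map $\{0,1\}^g\to[g]$ has the following property. For each coalition of at most $c_0g/\log^2g$ coordinates, with probability at least $0.99$ over the other, uniform bits, the coalition cannot make the output one of its members.

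Let $\tau=\lfloor\varepsilon\sqrt{m'}/\log^2m\rfloor$ for a small constant $\varepsilon>0$. Each benign agent sends a ticket and an independent uniform sign. Each class nominates a response using deterministic one-seat Sieve with parameters $(m',\tau)$. Its bit is the majority of its signs, with ties broken arbitrarily. If $\tau=0$, the class uses its first response and that response's sign instead. The map above then elects a class, and the rule returns its nominee.

At most $f/(\tau+1)\le(c/\varepsilon)g/\log^2m$ classes contain more than $\tau$ malicious agents. Declare them *unsound*. In every other class, treat exactly $\tau$ agents, including all the malicious ones, as malicious. Such a class is *sound* if the remaining signs sum to more than $\tau$ in absolute value and no insertion can capture its nomination. When $\tau=0$, every class without malicious agents counts as sound.

For $\tau\ge1$, the central binomial bound and Theorem 3 show that such a class is unsound with probability

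$$
O\big(\tau/\sqrt{m'}+\tau^2\log m/m'\big)=O(\varepsilon/\log^2m).
$$

By Markov's inequality, with probability at least $0.95$ there are only $O(\varepsilon+c/\varepsilon)\,g/\log^2m$ unsound classes. Choose $\varepsilon$, and then $c$, small enough that this is at most $c_0g/\log^2g$ for large $g$ and less than $1$ for the remaining values of $g$.

Flipping all benign signs in a class preserves its soundness. Hence, given the set of sound classes, their bits are independent, uniform, and unaffected by the attacker. Treating the unsound classes as the coalition, a sound class is elected with probability at least $0.99$, and its nominee is benign. The ASR is at most $0.05+0.01<0.1$. ∎
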